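# A Short Self-Contained Proof that Walk-State Message Passing Is Not Bounded by 3-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. showed that one layer of their network L2GNN separates any two graphs with different numbers of 4-cliques, and concluded that it is not bounded by the 3-dimensional Weisfeiler–Lehman (3-WL) test. We give a simpler proof of the full statement. The counting part reduces to one identity: the number of bundles consisting of three triangles is four times the number of 4-cliques. It needs no condition on the base state or the candidate node. For the 3-WL part, the Venn diagram of two neighborhoods shows directly that 3-WL never refines its initial coloring of the $4\times4$ rook's graph and the Shrikhande graph. This avoids the usual detour through the folklore test and the theorem relating the two tests. The proof uses no external result.

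## 1 Introduction

The expressiveness of a graph neural network is commonly measured against the Weisfeiler–Lehman (WL) hierarchy. Since the higher levels are expensive, it is useful to know when a sparse model sees something that they miss. Bai et al. [2] introduced such a model, L2GNN, whose states are node triplets generated from short walks. Their main theorem [2, Proposition 5.5] says that one layer detects and counts copies of $K_4$, and so separates a pair of graphs that 3-WL does not.

Their proof has two parts. The first fixes a triangular state and a candidate node outside it, and works out the adjacencies expressed by each of the three replacements. The second concerns the rook's and Shrikhande graphs, and is delegated to the literature. Written out, it requires the regularity and clique numbers of both graphs, an analysis of the folklore test 2-FWL on strongly regular graphs, and a theorem transferring the conclusion to 3-WL.

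This raises two questions: *(i) how little of the layer is needed to count cliques? (ii) can the failure of 3-WL be read off its definition?* The answers give three simplifications.

- **One identity without side conditions.** A bundle certifies a $K_4$ by itself. All bundles of a graph can therefore be pooled and counted, without checking which states are triangles or which candidates are external.
- **A direct argument for 3-WL.** Each multiset in a 3-WL update fixes only two nodes, so it is governed by the Venn diagram of their neighborhoods. Neither 2-FWL nor the transfer theorem is needed.
- **A single small computation.** One three-row table gives both required facts about the Shrikhande graph.

The theorem and the idea of looking for three triangles belong to Bai et al. The contribution here is a shorter route from the definitions to their result.

## 2 Preliminary concepts

### 2.1 The basic notation

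Graphs $G=(V,E)$ are finite, simple and undirected, and may carry features. We write $\mathcal N(x)$ for the neighborhood of $x$, $\{\!\{\cdot\}\!\}$ for a multiset, and $\kappa(G)$ for the number of 4-cliques of $G$.

**Triplets.** For $\mathbf v=(v_1,v_2,v_3)\in V^3$, the *replacement* $\mathbf v_{(i\to s)}$ has $s$ in place of $v_i$. A triplet is a *triangle* if its entries are pairwise adjacent. As there are no loops, pairwise adjacent entries are always distinct.

**The two graphs.** Both have node set $\mathbb Z_4^2$ and constant features. In the *rook's graph* $R$, two nodes are adjacent if they agree in exactly one coordinate. In the *Shrikhande graph* $H$, they are adjacent if their difference is one of

$$d_0=(1,0),\quad d_1=(1,1),\quad d_2=(0,1),\quad d_3=-d_0,\quad d_4=-d_1,\quad d_5=-d_2 .$$

These subscripts are read modulo 6.

### 2.2 The Weisfeiler–Lehman test

The *type* $\mathrm{tp}(\cdot)$ of a tuple records which positions hold equal nodes and which hold adjacent nodes. We use the convention of [2]. On graphs with constant features, 3-WL starts from $c^{(0)}_{\mathbf v}=\mathrm{tp}(\mathbf v)$ and sets

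$$c^{(t+1)}_{\mathbf v}=\mathrm{HASH}\Big(c^{(t)}_{\mathbf v},\ \big(\{\!\{c^{(t)}_{\mathbf v_{(i\to w)}}\mid w\in V\}\!\}\big)_{i=1,2,3}\Big), \tag{1}$$

with the same injective HASH for all graphs. It *separates* two graphs if their multisets of triplet colors differ in some round.

## 3 Related work

**Counting 4-cliques.** The closest argument is that of Bai et al. [2, Appendix A.4]. Earlier, Fürer [7] described a round of 3-FWL as inspecting the faces of tetrahedra, and Feng et al. [6] observed that a tuple and its replacements together recover the type of a longer tuple. Our counting argument is an elementary form of this observation in which the base tuple is dropped. Decoding injective multiset aggregations is standard [10].

**The limits of 3-WL.** The pair $R,H$ goes back to Shrikhande [9], and its parameters and the hexagonal neighborhoods of $H$ are classical [5]. Fürer [7] proved that 2-FWL does not count 4-cliques. Arvind et al. [1], whom Bai et al. cite for this step, recall that 2-FWL fails on strongly regular graphs with equal parameters. Proofs appear in Bouritsas et al. [4, Appendix B.2] and Bodnar et al. [3, Lemma 28]. To reach 3-WL, both [3] and the recent treatment by Yang [11, Section 4.2] invoke the equivalence of 2-FWL and 3-WL, for which Grohe [8] gives a proof. We use the same classical neighborhood counts, but apply them directly to (1).

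## 4 The model

This section recalls the default L2GNN of [2].

### 4.1 The states and candidates

States are triplets taken up to reordering, so that a triplet and its sorted version name the same state. The *seeds* are the triplets $(v_1,v_2,v_3)$ with $v_1v_2,v_2v_3\in E$ and $v_1\ne v_3$. In particular, **every triangle is a seed**. The *candidates* of $\mathbf v$ are the nodes of

$$\mathcal S(\mathbf v)=\mathcal N(v_1)\cup\mathcal N(v_2)\cup\mathcal N(v_3).$$

The state set $\mathcal T(G)$ consists of the seeds and all their replacements by candidates (*one-step local closure*). For a state $\mathbf v$, the set $\mathcal S^\star(\mathbf v)$ consists of those $s\in\mathcal S(\mathbf v)$ for which all three replacements are states (*complete-bundle filtering*).

### 4.2 The layer and readout

Each state has an initial embedding $\mathbf h^{(0)}_{\mathbf v}$. Each pair $(\mathbf v,s)$ with $\mathbf v\in\mathcal T(G)$ and $s\in\mathcal S^\star(\mathbf v)$ contributes one *bundle*

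$$\mathcal B(\mathbf v,s)=\{\!\{\mathbf h^{(0)}_{\mathbf v_{(i\to s)}}\mid i=1,2,3\}\!\}.$$

With bundle aggregator $g$, the one-layer network computes

$$\mathbf h^{(1)}_{\mathbf v}=\mathrm{UPD}\Big((1+\epsilon)\mathbf h^{(0)}_{\mathbf v}\ \Big\|\ \mathrm{AGGR}\{\!\{g(\mathcal B(\mathbf v,s))\mid s\in\mathcal S^\star(\mathbf v)\}\!\}\Big), \tag{2}$$

$$\mathbf h_G=\mathrm{READOUT}\{\!\{\mathbf h^{(1)}_{\mathbf v}\mid \mathbf v\in\mathcal T(G)\}\!\}. \tag{3}$$

The separate rule in [2] for empty $\mathcal S^\star(\mathbf v)$ never applies here: a seed retains all its candidates, and a state added by closure retains the node that was replaced.

**The injectivity assumptions.** As in [2], we assume that $\mathbf h^{(0)}_{\mathbf v}$ determines the isomorphism type of $G[\{v_1,v_2,v_3\}]$, and that $g$, AGGR, UPD and READOUT are injective. Throughout, "determines" refers to a rule that is the same for all graphs.

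## 5 Theoretical properties

Call a bundle *full* if its three replacements are triangles. The proofs of the following statements are in Appendix A.

**Proposition 5.1 (Full bundles count 4-cliques).** *A bundle $\mathcal B(\mathbf v,s)$ is full if and only if $\{v_1,v_2,v_3,s\}$ is a 4-clique. Every graph $G$ has exactly $4\kappa(G)$ full bundles.*

**Proposition 5.2 (The separating pair).** *The graph $R$ has a 4-clique, the graph $H$ has none, and 3-WL does not separate them.*

**Theorem 5.3 (L2GNN is not bounded by 3-WL; Bai et al.).** *Under the injectivity assumptions, the default one-layer L2GNN has the following properties.*

1. *For every state $\mathbf v$ and every $s\in\mathcal S^\star(\mathbf v)$, the bundle $\mathcal B(\mathbf v,s)$ determines whether $G[\{v_1,v_2,v_3,s\}]\cong K_4$.*
2. *If $\kappa(G)\ne\kappa(G')$, then $\mathbf h_G\ne\mathbf h_{G'}$.*
3. *It separates the $4\times 4$ rook's graph from the Shrikhande graph, whereas 3-WL does not.*

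This contains all of [2, Proposition 5.5], where item 1 is asserted only for triangular $\mathbf v$ and $s\notin\{v_1,v_2,v_3\}$.

**Remark 5.4 (Variants).** The count uses only seeds, so it is the same at every closure depth, including zero. With ordered states, each triangle appears six times and the count becomes $24\kappa(G)$. The theorem also holds for the deeper networks of [2], whose readout receives a concatenation beginning with $\mathbf h^{(1)}_{\mathbf v}$.

## 6 Conclusion

The main theorem of [2] rests on two elementary facts. Three faces of a tetrahedron contain all its edges, so a bundle recognizes a 4-clique. The Venn diagram of two neighborhoods is the same in the rook's and Shrikhande graphs, so 3-WL cannot tell them apart.

## A Additional material

Sections A.1 and A.3 replace the argument printed in [2]. Section A.2 proves what [2] takes from the literature.

### A.1 Proof of Proposition 5.1

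*Proof.* Any two of the entries $v_1,v_2,v_3,s$ occur together in one of $(s,v_2,v_3)$, $(v_1,s,v_3)$, $(v_1,v_2,s)$. So these are all triangles exactly when the four entries are pairwise adjacent.

Now take a 4-clique $Q$ and a node $s\in Q$, and let $\mathbf v$ consist of the other three nodes. Then $s\in\mathcal S(\mathbf v)$, and $\mathbf v$ and its three replacements are triangles, hence seeds. Thus $(\mathbf v,s)$ contributes a bundle. Full bundles therefore correspond bijectively to the $4\kappa(G)$ pairs $(Q,s)$. ∎

### A.2 Proof of Proposition 5.2

*Proof.* Both graphs have 16 nodes and are 6-regular.

**Common neighbors and cliques.** We check that in both graphs any two distinct nodes have exactly two common neighbors.

In $R$, these are the other two nodes of their shared row or column if there is one, and otherwise the other two corners of their rectangle. Each row is a 4-clique.

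In $H$, translate the two nodes to $0$ and $z\neq0$. Their common neighbors are the $d_i$ with $d_i+d_j=z$ for some $j$. The sum is $0$ when $j-i=3$, and the remaining sums are as follows.

| $j-i \pmod 6$ | values of $d_i+d_j$, each taken by two ordered pairs $(i,j)$ |
|---|---|
| $0$ | $(2,0),\ (2,2),\ (0,2)$ |
| $\pm1$ | $\pm(2,1),\ \pm(1,2),\ \pm(1,-1)$ |
| $\pm2$ | $d_0,\dots,d_5$, since $d_{k-1}+d_{k+1}=d_k$ |

Each of the 15 nonzero elements is listed once, which proves the count. By the last row, the neighbors of $d_k$ within $\mathcal N(0)$ are exactly $d_{k\pm1}$. Every neighborhood therefore induces a 6-cycle, which has no triangle, so $H$ has no 4-clique.

**The Venn diagram.** For nodes $x,y$ of either graph, the four sets

$$\mathcal N(x)\cap\mathcal N(y),\quad \mathcal N(x)\setminus\mathcal N(y),\quad \mathcal N(y)\setminus\mathcal N(x),\quad V\setminus(\mathcal N(x)\cup\mathcal N(y))$$

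thus have sizes $2,4,4,6$ if $x\neq y$, and $6,0,0,10$ if $x=y$. The set containing a node $w$ specifies its adjacencies to $x$ and $y$. Moreover, $\mathrm{tp}(x,y)$ specifies which sets contain the nodes $w=x$ and $w=y$. Hence

$$\{\!\{\mathrm{tp}(x,y,w)\mid w\in V\}\!\}\ \text{ is the same function of }\mathrm{tp}(x,y)\text{ in }R\text{ and }H. \tag{4}$$

**The colors.** Suppose that $c^{(t)}_{\mathbf v}$ is the same function of $\mathrm{tp}(\mathbf v)$ in both graphs, as it is for $t=0$. Each multiset in (1) fixes two entries of $\mathbf v$ and lets the third range over $V$. By (4), with positions permuted as needed, it depends only on $\mathrm{tp}(\mathbf v)$. The supposition therefore holds for $t+1$, and hence for all $t$.

Both graphs have 16 equal, 96 adjacent and 144 other ordered pairs. By (4) they have the same multiset of triplet types, and so the same multiset of colors in every round. ∎

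### A.3 Proof of Theorem 5.3

*Proof.* An initial embedding determines whether its state is a triangle, so a bundle determines whether it is full. Proposition 5.1 gives item 1.

Inverting READOUT, UPD, AGGR and $g$ in (3) and (2) recovers from $\mathbf h_G$ the multiset of all bundles of $G$. By Proposition 5.1, exactly $4\kappa(G)$ of them are full, which gives item 2.

Item 3 follows from item 2 and Proposition 5.2. ∎
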